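# Finding part of the support is as hard as compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider under-determined Gaussian linear systems with sparse solutions. In [1] Stojnic computed how much $\ell_1$ optimization gains from "feedback" about the support, and proposed that better decoders be sought by designing algorithms that supply it. He also named the obstacle: feedback computed from the system is biased. We determine what such algorithms have to deliver. First, error-free feedback can be debiased in polynomial time, so the partial $\ell_1$ threshold of [1] is attained under arbitrary bias, for every signal. Second, an algorithm that names a single support location with overwhelming probability, on the system and its shortened versions, yields recovery of every sparse signal. Third, for signals with Gaussian nonzero entries we find sharp thresholds for feedback that contains errors. Below them the feedback can be computed unconditionally. Above them it yields exact recovery, at any measurement rate above the information-theoretic limit. All reductions are black-box and use an arbitrarily small fraction of extra equations.

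**Index Terms: Compressed sensing; partially known support; $\ell_1$ optimization; average-case reductions.**

## 1 Introduction

Let $A$ be an $m\times n$ matrix with i.i.d. standard normal entries. Let $x\in\mathbb R^n$ be $k$-sparse, meaning that its support $S$ has exactly $k$ elements. The task is to find $x$ from $A$ and $y=Ax$. We work in the linear regime $m=\alpha n$, $k=\beta n$, with $0<\beta<\alpha$, and we omit roundings. Since $m>k$, a fixed $x$ is almost surely the only solution with at most $k$ nonzero entries. The difficulty is therefore computational.

Minimizing $\|z\|_1$ subject to $Az=y$ succeeds up to the weak threshold of [3]. Question 1 of [1, 2] asks whether, at a given point beyond that threshold, some polynomial algorithm recovers $x$ whatever its magnitudes. The route suggested in [1] is to obtain an estimate $\kappa$ of the support and then solve the program of [4],

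$$\min\ \sum_{i\notin\kappa}|z_i|\quad\text{subject to}\quad Az=y. \tag{1}$$

The support is *partially known* if $\kappa\subset S$, and we then write $\Pi$ for $\kappa$. It is *hidden partially known* if $\kappa$ also contains wrong locations. Both thresholds are computed in [1] (see also [5]). We will use the first.

**Theorem 1** ([1, Theorem 3]). *Fix $x$ and $\Pi\subset S$ with $|\Pi|=\eta k$. Let $\alpha_w^{(p)}$ solve*

$$(1-\beta)\sqrt{\tfrac2\pi}\;\frac{e^{-\left(\operatorname{erfinv}\frac{1-\alpha_w^{(p)}}{1-\beta}\right)^2}}{\alpha_w^{(p)}-\eta\beta}=\sqrt2\operatorname{erfinv}\frac{1-\alpha_w^{(p)}}{1-\beta}. \tag{2}$$

*If $\alpha>\alpha_w^{(p)}$, then (1) with $\kappa=\Pi$ returns $x$ with overwhelming probability, that is, with probability at least $1-e^{-cn}$ for some $c>0$.*

Here $\Pi$ is chosen before $A$. A set computed from $(A,y)$ is not, and Section 4 of [1] identifies this bias as the main obstacle to using the theorem on Question 1.

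Related work treats particular algorithms or classes of algorithms. Reweighted $\ell_1$ is studied in [6], and approximate message passing (AMP) in [7, 8]. For signals with Gaussian nonzero entries, Bayes-optimal AMP stalls throughout a range $\beta<\alpha<\alpha_{\rm amp}(\beta)$, which is believed to be hard [9]. AMP is known to be optimal among first-order methods [10] and, in related models, among low-degree polynomials [11, 12].

We allow the feedback to come from any polynomial algorithm, and prove the following.

1. **Bias does not matter for error-free feedback** (Theorem 4). The curve (2) is attained for every signal, however $\Pi$ depends on the data.
2. **One location is enough** (Theorem 5). Recovering all $k$-sparse signals reduces to naming one element of the support with overwhelming probability.
3. **Feedback with errors has sharp thresholds** (Theorems 6 and 7). For i.i.d. signals, either exact recovery is polynomial, or polynomial algorithms see each coordinate through one scalar Gaussian channel, even on events of polynomially small probability. For Gaussian nonzero entries this is the channel of AMP, so any fixed improvement on AMP's support estimate solves the whole problem.

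Several ideas are borrowed. Turning partial prediction into inversion goes back to Goldreich and Levin [14], and testing the secret one coordinate at a time is standard for learning with errors [15]. Hardness amplification for planted clique is developed in [16, 17]. Reeves and Pfister [13] proved a fixed-point identity for the information-theoretic error in the noisy model, and we use their rotation of a column into a single row. Gradients of a smoothed black-box function are used in [18]. Our sampling theorem is a relative of that of Klartag and Regev [19] and of reverse hypercontractivity [20].

Throughout, a *polynomial algorithm* is randomized and performs polynomially many real operations. It may evaluate elementary functions, and sample Gaussians and the signal distribution when there is one. As in [1], a linear program counts as polynomial. A quantity is *negligible* if it is $n^{-\omega(1)}$. Statements are for all large $n$ unless we say otherwise.

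Section 2 treats error-free feedback and arbitrary signals. Section 3 treats feedback with errors. Sections 4 and 5 discuss the results and their limits.

## 2 Partially known support

An *instance* with signal $x$ is a pair $(A,Ax)$ with $A$ standard Gaussian and independent of $x$. Three operations turn instances into instances.

- *Compression.* Replace $(A,y)$ by $(RA,Ry)$, where $R$ is uniformly distributed among matrices of a given size with orthonormal rows.
- *Elimination* of a set $J$ independent of $A$. Express the system in an orthonormal basis of the orthogonal complement of the columns $A_J$, chosen as a function of $A_J$. This costs $|J|$ rows and leaves the signal $x_{J^c}$.
- *Insertion.* Append a fresh Gaussian column $a$ and add $ta$ to $y$. This appends the entry $t$ to the signal.

We will remove the bias by rerunning the feedback algorithm on many compressions of one slightly larger instance.

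### 2.1 Random compressions

Let $W,W'$ be independent standard Gaussian $M\times d$ matrices, and put $W_\theta=W\cos\theta+W'\sin\theta$. Call $h$ *invariant* if $h(OW)=h(W)$ for every orthogonal $O$. For such functions, forgetting rows has at least the effect of adding noise.

**Lemma 1.** *Let $M$ be large, $\log^{-3}M\le\gamma<1$, and $\theta=\arccos(1-\gamma)^{1/4}$. If $h\in L^2$ is invariant and $h_0\in L^2$ depends only on the first $(1-\gamma)M$ rows, then*

$$\mathbb E(h-h_0)^2\ge\tfrac14\,\mathbb E\big(h(W)-h(W_\theta)\big)^2 .$$

*Proof.* We may assume that $\mathbb Eh=0$, that $\|h\|_2=1$, and that $h_0$ is the conditional expectation of $h$ given those rows. Let $h_{T,q}$ be the part of the Hermite expansion of $h$ that has total degree $q$ and involves exactly the rows in $T$. By invariance under row permutations,

$$\|h_0\|_2^2\le\sum_{T,q}(1-\gamma)^{|T|}\|h_{T,q}\|_2^2 .$$

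Terms with $|T|>\log^5M$ contribute at most $e^{-\log^2M}$.

Fix $1\le r\le\log^5M$ and put $g=\sum_{q>4r}h_{\{1,\dots,r\},q}$, a function of $r$ rows. Let $Q,Q'$ be independent uniform $r\times M$ matrices with orthonormal rows. Invariance gives $\mathbb E_W[h(W)g(QW)]=\|g\|_2^2$ for every $Q$. On degree $q$, the correlation between functions of $QW$ and of $Q'W$ is given by the $q$-th tensor power of $QQ'^T\otimes I_d$ [22, Chapter 4]. Hence

$$\|g\|_2^4\le\|\mathbb E_Q\,g(QW)\|_2^2\le\|g\|_2^2\;\mathbb E\|QQ'^T\|_{\rm op}^{4r}.$$

Each of the $r^2$ entries of $QQ'^T$ is distributed as a coordinate of a uniform unit vector, so its $4r$-th moment is at most $(4r/M)^{2r}$. Bounding the operator norm by the Frobenius norm gives $\|g\|_2^2\le(4r^3/M)^{2r}$.

There are at most $M^r$ sets $T$ of size $r$. The terms with $|T|\le\log^5M$ and $q>4|T|$ therefore have total weight at most $\sum_{r\le\log^5M}(16r^6/M)^r=O(1/M)$. In the remaining terms $(1-\gamma)^{|T|}\le\cos^q\theta$. Thus

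$$\|h-h_0\|_2^2\ge1-\sum_{T,q}\cos^q\theta\,\|h_{T,q}\|_2^2-O(1/M)=\tfrac12\mathbb E\big(h(W)-h(W_\theta)\big)^2-O(1/M).$$

The main term is at least $1-\cos\theta\ge\gamma/4$, so half of it absorbs the error. ∎

We also need Borell's inequality. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 2** ([21]). *If $\mathbb P(W\in G)=\Phi(z)$ and $0\le\theta\le\pi/2$, then $\mathbb P(1_G(W)\ne1_G(W_\theta))$ is at least its value for a half-space, namely $\frac1\pi\int_0^\theta e^{-z^2/(1+\cos r)}\,dr$.*

**Theorem 3** (Sampling by compressions). *For every $\epsilon\in(0,1]$ and $C\ge1$ there are $C'$ and $m_*$ with the following property. Let $m\ge m_*$ and $M\ge(1+\epsilon)m$, and let $d$ be arbitrary. If $\phi:\mathbb R^{m\times d}\to[0,1]$ has Gaussian mean at least $m^{-C}$, then*

$$\mathbb P_W\big(\mathbb E_R\,\phi(RW)\le m^{-C'}\big)\le m^{-C}.$$

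*Proof.* Call this event $B$ and suppose that $\mathbb P(B)>m^{-C}$. We take $C'\ge128C$. The letter $c$ denotes positive absolute constants.

Put $J=\lceil\log^2m\rceil$ and $m_j=m+j\lfloor\epsilon m/J\rfloor$ for $0\le j\le J$. Let $W^j$ consist of the first $m_j$ rows of $W$, and put $\phi_j=\mathbb E_R\,\phi(RW^j)$. By rotational invariance, the conditional expectation of $\phi_{j-1}$ given the invariant events of $W^j$ is $\phi_j$. For the same reason $\mathbb E[\phi_j\mid B]\le m^{-C'}$.

Let $\Lambda=C'\log m$. For $s\in[-\Lambda,0]$ define

$$h_j=\frac{\phi_j}{\phi_j+e^s},\qquad P_j(s)=\mathbb Eh_j=\Phi(z_j(s)).$$

We have $P_j\ge m^{-C}/2$, and Jensen's inequality on $B$ gives $1-P_j\ge m^{-C}/2$. So $|z_j|\le Z_0:=\sqrt{2C\log m}$.

The function $f(u)=u/(1+u)$ satisfies

$$f(\bar u)+f'(\bar u)(u-\bar u)-f(u)=(1+u)\big(f(u)-f(\bar u)\big)^2 .$$

Take $u=e^{-s}\phi_{j-1}$ and $\bar u=e^{-s}\phi_j$. The linear term has mean zero. Lemma 1 with $\gamma=\epsilon/(3J)$ then gives

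$$P_j-P_{j-1}\ge\mathbb E(h_j-h_{j-1})^2\ge N/4,\qquad N:=\mathbb E\Delta^2,\quad\Delta:=h_j(W^j)-h_j(W^j_\theta). \tag{3}$$

Here $J\theta^2\to\epsilon/6$. In particular $z_j\ge z_{j-1}$ for all $s$.

Each $z_j$ is smooth and decreasing in $s$, so $|z_j'|\le4Z_0/\Lambda$ on at least half of $[-\Lambda,0]$. Fix such an $s$, and write $I=\varphi(z_j)$ and $\mu=\min(P_j,1-P_j)$. The Mills ratio bound gives $I\le2Z_0\mu$. Therefore

$$w:=\mathbb E\,h_j(1-h_j)=I|z_j'|\le4IZ_0/\Lambda\le\mu/8 .$$

For $t\in[\frac14,\frac34]$ we have $|h_j-1_{h_j>t}|\le4h_j(1-h_j)$. So the event $\{h_j>t\}$ and its complement both have probability at least $\mu/2$. The function $\varphi\circ\Phi^{-1}$ is concave and symmetric, and $\theta Z_0\to0$. By Theorem 2, the level $t$ therefore separates $h_j(W^j)$ from $h_j(W^j_\theta)$ with probability at least $c\theta I$.

The set of separating levels in $[\frac14,\frac34]$ has length at most $|\Delta|$. Its length is at most $2\Delta^2$ if neither value lies in that interval. Also $\mathbb P(h_j\in[\frac14,\frac34])\le16w/3$. Integration over $t$ and the Cauchy–Schwarz inequality give

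$$c\theta I\le2N+\sqrt{11wN}.$$

Hence $N\ge cI\min(\theta,\theta^2\Lambda/Z_0)=cI\theta^2\Lambda/Z_0$.

Now $\varphi\le eI$ within distance $1/Z_0$ of $z_j$, and $\theta^2\Lambda\to0$. So (3) implies $z_j-z_{j-1}\ge c\theta^2\Lambda/Z_0$ for these $s$. Integrating over $s$ and summing over $j$, we obtain

$$2Z_0\Lambda\ge c\,\epsilon\Lambda^2/Z_0 .$$

This is false once $C'$ is a large enough multiple of $C/\epsilon$. ∎

For $m$ proportional to $n$ we use the theorem in the following form.

**(R)** *For all $\epsilon$ and $C$ there is $b=b(\epsilon,C)$ such that the following holds for every algorithm and every fixed signal. Suppose a set of outputs has probability at least $n^{-C}$ on an instance with $m$ rows. Run the algorithm on $n^b$ independent compressions of one instance with at least $(1+\epsilon)m$ rows. Then some run lands in that set with probability at least $1-n^{-C}$.*

### 2.2 Performance analysis of biased feedback

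Call an algorithm a *$j$-locator for $x$ with error $p$* if, on an instance with signal $x$, it outputs a set $\Pi\subset S$ with $|\Pi|\ge j$, except with probability $p$. The set may depend on the instance in any way. The next lemma makes it almost deterministic.

**Lemma 2** (Debiasing). *For all $\epsilon,\delta>0$ and $C\ge1$ there are a constant $C^+$ and a procedure as follows. The procedure uses $(1+\epsilon)m$ rows, calls a given $m$-row algorithm polynomially many times, and outputs sets $\Pi_1,\dots,\Pi_L$, where $L=\lceil1/\delta\rceil$. If the algorithm is a $j$-locator for $x$ with error $n^{-C^+}$, then there are a nonrandom index $l$ and nonrandom sets $S^-\subset S^+\subset S$ with*

$$|S^-|\ge j,\qquad|S^+\setminus S^-|\le\delta n,\qquad\mathbb P(S^-\subset\Pi_l\subset S^+)\ge1-n^{-C}.$$

*Proof.* Put $c_0=C+2$. For $1\le l\le L$ put $b_l=b(\epsilon,c_{l-1})$ and $c_l=c_{l-1}+b_l$. Let $C^+=c_L+1$. The set $\Pi_l$ is the union of the outputs on $n^{b_l}$ compressions.

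Let $S_l$ be the set of indices that a single run outputs with probability at least $n^{-c_l}$. Then $S_0\subset\dots\subset S_L\subset S$. Also $j-1/n\le\mathbb E|\Pi|\le|S_0|+1/n$, so $|S_0|\ge j$.

By (R), each element of $S_{l-1}$ is missing from $\Pi_l$ with probability at most $n^{-C-2}$. Each compression is itself an instance, so an index outside $S_l$ enters $\Pi_l$ with probability at most $n^{b_l-c_l}\le n^{-C-2}$. Finally, some $l$ has $|S_l\setminus S_{l-1}|\le\delta n$. Take $S^-=S_{l-1}$ and $S^+=S_l$. ∎

**Theorem 4** (Arbitrarily biased partial support). *Let $\alpha>\alpha_w^{(p)}$, and let $\mathcal F$ be a polynomial algorithm using $\alpha n$ rows. For all $\epsilon$ and $C$ there are a constant $C^+$ and a polynomial algorithm using $(\alpha+\epsilon)n$ rows with the following property. It recovers, with probability at least $1-n^{-C}$, each $k$-sparse $x$ for which $\mathcal F$ is an $\eta k$-locator with error $n^{-C^+}$.*

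*Proof.* By symmetry, the failure bound $e^{-cn}$ in Theorem 1 is uniform in $x$ and $\Pi$. Apply Lemma 2 with $\epsilon/\alpha$, $C+1$ and $\delta=c/2$. For each $l$, solve (1) with the first $\eta k$ elements of $\Pi_l$. Return a $k$-sparse solution if one appears.

For the good index $l$, at most $2^{\delta n}$ sets lie between $S^-$ and $S^+$. Theorem 1 holds for all of them at once, except with probability $e^{-cn/2}$. A $k$-sparse solution is almost surely $x$. ∎

Debiasing can be repeated, and this allows the feedback to shrink to a single index.

**Theorem 5** (One location). *Let $\alpha>\beta$. Suppose a polynomial algorithm has the following property for some $c>0$. For every $0\le j<k$ and every $(k-j)$-sparse signal in $\mathbb R^{n-j}$, given $m-j$ rows, it names an element of the support with probability at least $1-e^{-cn}$.*

*Then for all $\epsilon$ and $C$ there is a polynomial algorithm that recovers each $k$-sparse $x\in\mathbb R^n$ from $(\alpha+\epsilon)n$ rows with probability at least $1-n^{-C}$.*

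*Proof.* Choose $\delta\in(0,1)$ with $(2e/\delta)^\delta\le e^{c/2}$. To *extend* a set $\Pi$, repeat the following step $\delta n$ times, stopping if $|\Pi|\ge k$: eliminate $\Pi$ from the first $m$ rows, run the given algorithm, and add the index it names to $\Pi$.

Suppose $S^-\subset\Pi\subset S^+$ as in Lemma 2. Until the first mistake, every set visited belongs to a nonrandom family of at most $2^{\delta n}(e/\delta)^{\delta n}\le e^{cn/2}$ subsets of $S$. Eliminating any fixed member of this family produces an instance covered by the hypothesis. Attach independent coins to each member and take a union bound. Except with probability $e^{-cn/2}$, the algorithm is correct on all members.

So debiasing, followed by extension of $\Pi_l$ for the right $l$, turns a $j$-locator for $x$ with error $n^{-C^+}$ into a $\min(k,j+\delta n)$-locator with error $n^{-C}+e^{-cn/2}$.

Start from the algorithm that outputs $\emptyset$ and apply this construction $T=\lceil2/\delta\rceil$ times. Use a row factor $1+\epsilon'$ with $\alpha(1+\epsilon')^T\le\alpha+\epsilon$. Choose the error exponents from the last stage backwards, which is possible because $C^+$ does not depend on the algorithm being debiased. Since $T$ is constant, the result is polynomial.

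For each $x$, one of the $L^T$ sequences of indices $l$ gives a $k$-locator with error $n^{-C}$. Try all sequences, and return a solution of $Az=y$ supported on an output of size $k$. ∎

**Remark.** The hypothesis on the shortened systems is necessary for recovering every $k$-sparse signal with overwhelming probability at size $(m,n)$. Indeed, let $(B,z)$ be an instance of size $(m-j)\times(n-j)$ with signal $x'$. Draw Gaussian matrices $G$ and $G'$ of sizes $m\times j$ and $j\times(n-j)$. Let $V$ and $U$ be orthonormal bases of the range of $G$ and of its complement. Put
$$A=[\,UB+VG',\ G\,],\qquad y=Uz+Gu,\qquad u\sim N(0,\lambda^2I).$$
This system has the solution $(x',u-G^+VG'x')$, and the shift of $u$ is $O(\|x'\|)$ with overwhelming probability. For fixed $\lambda$ of order $2^n\|x'\|$, the system is thus exponentially close in total variation to an instance with a $k$-sparse signal. Take for $\lambda$ the power of two nearest to $2^n\|z\|/\sqrt{m-j}$. With overwhelming probability this is one of three fixed values, and a union bound applies.

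## 3 *Hidden* partially known support

When the feedback contains errors, a union of outputs is useless and a different argument is needed. In this section the entries of $x$ are i.i.d. copies of a sub-Gaussian variable $X$ with $\mathbb P(X\ne0)=\beta<1$, and $\alpha>\beta$. The letter $Z$ denotes an independent standard normal variable. For $v>0$ put

$$\mathsf M(v)=\mathbb E\operatorname{Var}(X\mid X+\sqrt vZ),\qquad F(v)=\mathsf M(v)/v .$$

Both functions are continuous.

Call $\mathcal E\ge0$ *attainable at $\alpha$* if, for all $\epsilon$ and $C$, some polynomial algorithm using $(\alpha+\epsilon)n$ rows achieves $\|x-\hat x\|^2\le(\mathcal E+\epsilon)n$ with probability at least $1-n^{-C}$. Denote the least attainable value by $\alpha v_*(\alpha)$. By its definition, $\alpha v_*(\alpha)$ is finite, nonincreasing and right-continuous in $\alpha$.

We say that *exact recovery is polynomial above $\alpha$* if the same requirement can be met with $\hat x=x$.

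### 3.1 Preliminaries

We will use *validation* on held-out rows, as in [25]. For each $z$ in a polynomial list, the residual on $\sqrt n$ fresh rows determines $\|x-z\|^2$ within a factor $1\pm n^{-1/5}$. By the chi-square tail bound, this fails with negligible probability.

**Lemma 3** (Amplification). *Suppose that for every $\epsilon$ some polynomial algorithm using $(\alpha+\epsilon)n$ rows has error at most $(\mathcal E+\epsilon)n$ with probability at least $n^{-C_0}$, for some $C_0$. Then $\mathcal E$ is attainable at $\alpha$.*

*Proof.* Let $G$ be the set of signals on which the algorithm succeeds with probability at least $n^{-C_0}/2$. Then $\mathbb P(x\in G)\ge n^{-C_0}/2$.

Select each index independently with a small probability $\epsilon'$. Eliminate the selected columns, and insert fresh columns with fresh copies of $X$ in their places. This gives an instance whose signal $\tilde x$ is a partial resampling of $x$. Reverse hypercontractivity [20, Corollary 1.9 and Theorem 1.14] gives, for every set $B$,

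$$\mathbb P(x\in B,\ \tilde x\in G)\ge\big(\mathbb P(x\in B)\,\mathbb P(x\in G)\big)^{2/\epsilon'}.$$

The result is stated there for finite alphabets, and extends to ours by approximation with finite partitions. Hence for each $C$ there is $C_1$ such that $\mathbb P(\tilde x\in G\mid x)\ge n^{-C_1}$ outside a set of $x$ of probability $n^{-C-1}$.

Perform $n^{C_1+1}$ resamplings. To each apply (R), with failure probability at most $n^{-C-C_1-2}$. Except with negligible probability, all resamplings eliminate at most $2\epsilon'n$ columns and have $\|x-\tilde x\|^2=O(\epsilon'n)$. So with probability $1-O(n^{-C-1})$ some output has error at most $(\sqrt{\mathcal E+\epsilon}+O(\sqrt{\epsilon'}))^2n$. Select an output by validation. The extra rows and the extra error can be made arbitrarily small fractions of $n$. ∎

**Lemma 4** (Finishing). *There is $\epsilon_0>0$ such that, with at least $\alpha n$ rows and except with negligible probability, (1) returns $x$ simultaneously for all $\kappa$ with $|\kappa\triangle S|\le\epsilon_0n$.*

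*Proof.* Let $\gamma=(\alpha-\beta)/3$ and $\epsilon_0\le\gamma$. Condition on $x$, with $|S|\le(\beta+\gamma)n$. For fixed $\kappa$, program (1) is ordinary $\ell_1$ minimization after the elimination of $\kappa$. At least $\gamma n$ rows and at most $\epsilon_0n$ nonzero entries remain. For small $\epsilon_0$ this fails with probability at most $2e^{-c\gamma n}$, with $c$ absolute [23, Chapter 9]. There are at most $(e/\epsilon_0)^{\epsilon_0n}$ sets $\kappa$, so a union bound applies when $\epsilon_0$ is small. ∎

**Lemma 5** (Producing a scalar channel). *Let $v>v_*(\alpha)$. For all $\epsilon$ and $C$, a polynomial algorithm using $(\alpha+\epsilon)n$ rows outputs numbers $Y_i=x_i+\sqrt{v_i}Z_i$. For each $i$, the variables $x_i,v_i,Z_i$ are independent, $Z_i$ is standard normal, and $v_i=v+o(1)$ except with probability $n^{-C}$.*

*Proof.* Rotate the rows so that column $i$ becomes $(0,\dots,0,r)^T$. All rows but the last form an instance with signal $x_{-i}$. Insert one fresh coordinate and estimate the signal. This gives $\hat x_{-i}$ whose error $U=\|x_{-i}-\hat x_{-i}\|^2$ is at most $r^2v$, except with probability $n^{-C-1}$. Obtain an estimate $\hat U$ of $U$ by validation on rows held out from this instance.

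Let $(a,r)$ be the last row and $t$ its response. The vector $a$ has not been used, so $(t-\langle a,\hat x_{-i}\rangle)/r$ equals $x_i$ plus Gaussian noise of variance $U/r^2$. Add independent Gaussian noise of variance $(v-\hat U/r^2)_+$. ∎

### 3.2 Performance analysis of an arbitrary algorithm

We now prove a converse to Lemma 5. It must apply to rare events, so we compare probabilities in the metric

$$d(P,Q)=\left|\log\frac{P+n^{-C}}{Q+n^{-C}}\right| .$$

**Lemma 6** (Reduction to a scalar channel). *Let $0<v<v_*(\alpha)$, $\delta>0$ and $C\ge1$. Fix a partition of $\mathbb R$ into finitely many intervals $I$, single points being allowed. Let $\mathcal F$ be a polynomial algorithm that uses $m=\alpha n$ rows and gives each coordinate a label $f_i$ from a fixed finite set. Then for infinitely many $n$ there is a randomized scalar rule $\psi$ such that, for all $I$ and all labels $l$,*

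$$d\Big(\frac1n\sum_i\mathbb P(x_i\in I,\ f_i=l),\ \ \mathbb P\big(X\in I,\ \psi(X+\sqrt vZ)=l\big)\Big)\le3\delta. \tag{4}$$

*Proof.* We show that if (4) fails, then $\mathcal F$ can be used to attain the error $\alpha v$.

**Step 1: isolating one coordinate.** After a random permutation of the columns, the first argument in (4) equals $\mathbb P(x_n\in I,f_n=l)$.

Let $(B,z)$ be an instance of size $(m-1)\times(n-1)$ with i.i.d. signal $x'$, and put $\xi=x'/\sqrt n$. Let $\rho\sim\chi_m/\sqrt n$ be independent, and write $D=(B,z,\rho)$. For $a\in\mathbb R^{n-1}$ and $t\in\mathbb R$, let $g_l(a,t)$ be the probability that $\mathcal F$ gives label $l$ to the last coordinate on the input

$$O\begin{pmatrix}B&0\\a^T&\sqrt n\,\rho\end{pmatrix},\qquad O\begin{pmatrix}z\\\sqrt n\,t\end{pmatrix}.$$

The probability is over the coins of $\mathcal F$ and a uniform orthogonal matrix $O$. With $a$ standard Gaussian, define

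$$H_{I,l}(s)=\mathbb E\big[1_{X\in I}\,g_l(a,\langle a,\xi\rangle+\rho X+sZ)\ \big|\ D,\xi\big].$$

For $s=0$ the input is an instance with signal $(x',X)$. Thus $\mathbb EH_{I,l}(0)=\mathbb P(x_n\in I,f_n=l)$.

A decoder with $(\alpha+\epsilon)n$ rows can produce $D$ by eliminating its last column and drawing $\rho$. It then has at least $\epsilon n/2$ spare rows with signal $x'$. It can also draw a label with distribution $(g_l(a,t))_l$ at any point $(a,t)$.

Put $K=\mathbb EX^2+1$ and $\tau=n^{-1/100}$. Except with negligible probability, the pair $(D,\xi)$ is *typical*, meaning that:

- $\|\xi\|^2\le K$ and $\rho^2=\alpha+o(1)$;
- all but $o(n)$ nonzero entries of $x'$ have magnitude in $[1/\log n,\log n]$.

In Steps 2 and 3 we condition on a typical pair. All estimates are uniform over such pairs.

**Step 2: sensitivity to tiny noise reveals the support.** Suppose that $H=H_{I,l}$ satisfies

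$$d(H(\tau),H(0))>\delta. \tag{5}$$

Let $(G,Gx')$ be $\epsilon n/4$ spare rows, with columns $G_j$. For an index $i$ and a number $\lambda\in[0,\log n]$, generate a query as follows. Draw independent standard normal variables $a_i$ and $Z$. Draw a unit vector $q$ uniformly subject to

$$\langle q,G_i\rangle=a_i+\lambda\tau\sqrt n\,Z .$$

Such vectors exist except with negligible probability; when they do not, the query scores zero. Put $a_j=\langle q,G_j\rangle$ for $j\ne i$. Up to that negligible event, $a$ is standard Gaussian and independent of $Z$. The decoder knows the number

$$t=\langle q,Gx'\rangle/\sqrt n=\langle a,\xi\rangle+\lambda\tau x_iZ .$$

Score the query by $1_{X\in I}\,g_l(a,t+\rho X)$ with a fresh $X$. Let $\hat H$ be the mean score conditional on $G$. Then $\mathbb E\hat H=H(\lambda\tau|x_i|)$ up to a negligible term.

All queries share $G$, so we must bound the variance of $\hat H$. Take two conditionally independent queries and let $r=\langle q,q'\rangle$. Except with negligible probability,

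$$|r|=O(\tau^2\log^4n+n^{-1/2}\log n)\le\tau .$$

Condition on everything except the columns $G_j$ with $j\ne i$. The two scores $u,u'\in[0,1]$ are then functions of $r$-correlated standard Gaussian vectors. Nelson's inequality [22, Chapter 5] gives $\mathbb E\,uu'\le\|u\|_{1+|r|}\|u'\|_{1+|r|}$. Hence, conditionally,

$$\mathbb E\,uu'\le(\mathbb Eu\;\mathbb Eu')^{1/(1+\tau)}\le e^{\tau\log^2n}\,\mathbb Eu\;\mathbb Eu'+e^{-\frac12\log^2n}.$$

The two conditional means depend only on $(a_i,Z,X)$ and $(a_i',Z',X')$ respectively, and these triples are independent. So $\operatorname{Var}\hat H\le\sqrt\tau\,H(\lambda\tau|x_i|)^2$ up to a negligible term.

By the inequalities of Chebyshev and Hoeffding, $n^{2C+3}$ queries estimate $H(\lambda\tau|x_i|)$ to $d$-distance $o(1)$, with probability $1-O(\tau^{1/4})$. Do this for all multiples $\lambda$ of $\log^{-4}n$ in $[0,\log n]$. Put $i$ in $\kappa$ if some estimate is at distance more than $\delta/2$ from the estimate for $\lambda=0$.

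If $x_i=0$, all the estimated values equal $H(0)$. If $1/\log n\le|x_i|\le\log n$, some $\lambda$ has $\lambda|x_i|=1+O(\log^{-3}n)$. The normal densities with standard deviations $\lambda\tau|x_i|$ and $\tau$ then have ratio $1+o(1)$ on $[-\tau\log n,\tau\log n]$. So $d(H(\lambda\tau|x_i|),H(\tau))=o(1)$.

In both cases $i$ is classified correctly with probability $1-o(1)$. By Markov's inequality, $|\kappa\triangle S|\le\epsilon_0n$ with probability $1-o(1)$. On the event of Lemma 4, program (1) then returns $x$.

**Step 3: descent along smoothed gradients.** Let $p$ be an estimate of $\xi$, and put $u=\xi-p$ and $\sigma=\sqrt{1-\tau^4}$. Define

$$\bar g_l(b,t)=\mathbb E_w\,g_l(a,\langle a,p\rangle+t),\quad a=\sigma b+\tau^2w,\qquad\Psi_l=\log(\bar g_l+n^{-C}),$$

where $w$ is standard Gaussian. The gradient of $\bar g_l$ in $b$ is $\sigma\tau^{-2}\mathbb E_w[w\,g_l]$. Truncating each one-dimensional projection of $w$ at $\log n$ gives

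$$\|\nabla\Psi_l\|\le\tau^{-2}\log n. \tag{6}$$

Polynomially many calls to $\mathcal F$ estimate $\nabla\Psi_l(b,t)$ within $1/n$, except with negligible probability.

Call $(b,t)$ *steep* for $l$ if $|\langle\nabla\Psi_l(b,t),u\rangle|\ge\tau$. Let $b$ be standard Gaussian and $t$ uniform on $[-n,n]$. Call $p$ *stationary* if, for every $l$, this random pair is steep with probability at most $n^{-C-3}$.

The decoder starts at $p=0$ and performs $\tau^{-8}$ rounds. In each round it draws $n^{C+4}$ pairs $(b,t)$. It lists $p$ together with the points $p\pm\tau^6\nabla\Psi_l(b,t)$, using the estimated gradients. It then moves to the best listed point by validation on fresh rows. In total this uses $o(n)$ rows.

The following holds except with negligible probability. Validation errors increase $\|u\|^2$ by a factor of at most $1+o(1)$ over all rounds, so $\|u\|^2\le2K$ throughout. If $p$ is not stationary, a steep pair is drawn, and by (6) the round lowers $\|u\|^2$ by at least

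$$2\tau^7-O(\tau^8\log^2n)-O(n^{-1/5})\ge\tau^7 .$$

This cannot happen in every round, so some iterate is stationary. Consequently the final error is at most $\alpha v+o(1)$, unless

$$\text{there is a stationary }p\text{ with }\rho^2v\le\|\xi-p\|^2\le2K. \tag{7}$$

Assume now that (7) holds, and fix such a $p$. Put $\tau_1^2=\tau^2-\tau^4\|u\|^2/\sigma^2\ge\tau^2/2$. With $b$ standard Gaussian, let

$$N=\langle b,u\rangle/\sigma+\tau_1Z,\qquad T=\rho X+N .$$

The Gaussian pairs $(a,N)$ and $(a,\langle a,u\rangle+\tau Z)$ have the same covariance. Therefore

$$H_{I,l}(\tau)=\mathbb E[1_{X\in I}\,\bar g_l(b,T)].$$

Let $e=u/\|u\|$ and write $b=b^\perp+\zeta e$. With an independent standard normal $\zeta'$, put

$$b^\vartheta=b^\perp+(\zeta\cos\vartheta+\zeta'\sin\vartheta)e,\qquad0\le\vartheta\le\pi/2,\qquad b'=b^{\pi/2}.$$

Each $b^\vartheta$ is standard Gaussian. Given the whole path, $T$ has density at most $1/\tau$. So for each $\vartheta$, the probability that $|T|\le n$ and $(b^\vartheta,T)$ is steep is at most $2n\tau^{-1}n^{-C-3}$.

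By Markov's inequality and the tail bounds, the following all hold except with probability $o(n^{-C})$: $|T|\le n$, the steep angles have measure at most $1/n$, and the path has speed at most $2\log n$. Integrating along the path and using (6) at the steep angles, we get

$$|\Psi_l(b,T)-\Psi_l(b',T)|\le2\log n\Big(\frac{\pi\tau}{2\|u\|}+\frac{\log n}{n\tau^2}\Big)=o(1).$$

It follows that

$$d\big(H_{I,l}(\tau),\ \mathbb E[1_{X\in I}\,\bar g_l(b',T)]\big)=o(1). \tag{8}$$

The vector $b'$ is independent of $(X,T)$, and $\sum_l\bar g_l=1$. Moreover, $T/\rho$ is $X$ plus independent Gaussian noise of variance $(\|u\|^2+\tau^2)/\rho^2\ge v$. So the second argument in (8) equals $\mathbb P(X\in I,\psi(X+\sqrt vZ)=l)$ for a randomized rule $\psi$ that does not depend on $I$ or $l$.

**Step 4: conclusion.** Call a typical pair $(D,\xi)$ *revealing* if (5) holds for some $(I,l)$, or if (7) fails. This notion does not depend on $\epsilon$.

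Suppose revealing pairs had probability at least $n^{-C-1}$ for all large $n$. Choose at random among the finitely many decoders of Steps 2 and 3, estimating $x_n$ by zero in the latter case. This achieves error $(\alpha v+o(1))n$ with probability at least $n^{-C-2}$. By Lemma 3, $\alpha v$ would be attainable, contradicting $v<v_*(\alpha)$.

So for infinitely many $n$ the following holds except with probability $2n^{-C-1}$: the array $(H_{I,l}(0))$ is, entry by entry, within distance $2\delta$ of the array of some scalar rule. The arrays with this property form a convex set, because rules can be mixed and the constraint $d\le2\delta$ consists of linear inequalities. Averaging over $(D,\xi)$ gives (4). ∎

These lemmas combine into the following statement.

**Theorem 6** (Dichotomy). *Let $\alpha>\beta$ and $v_*=v_*(\alpha)$.*

1. *If $v_*=0$, exact recovery is polynomial above $\alpha$.*
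2. *If $v_*>0$, then $F(v_*)=\alpha$, and $F>\alpha$ at points arbitrarily close to $v_*$ on its left. The channel $X+\sqrt vZ$ can be produced as in Lemma 5 for every $v>v_*$. For every $0<v<v_*$, it simulates every polynomial algorithm as in Lemma 6.*

*Proof.* Suppose $v_*=0$. The set $\kappa=\{i:|\hat x_i|>t\}$ satisfies

$$|\kappa\triangle S|\le\#\{i:0<|x_i|\le2t\}+\|x-\hat x\|^2/t^2 .$$

Choose $t$ small, then make the estimation error small, and apply Lemma 4.

Suppose $v_*>0$, and let $v>v_*$. Apply to the output of Lemma 5 a bounded piecewise linear function whose scalar risk is at most $\mathsf M(v)+\epsilon$. By Markov's inequality, the error is at most $(\mathsf M(v)+2\epsilon)n$ with probability bounded away from zero. Lemma 3 gives $\alpha v_*\le\mathsf M(v)$. Letting $v\downarrow v_*$ gives $\alpha v_*\le\mathsf M(v_*)$.

For the opposite inequality, take an estimator with $(\alpha+\epsilon)n$ rows whose error is at most $(\alpha v_*+\epsilon)n$ with probability $1-o(1)$. By right-continuity, $v_*(\alpha+\epsilon)>0$ for small $\epsilon$. Let $[\cdot]$ denote clipping to a large interval followed by rounding to the grid $\epsilon\mathbb Z$, so that

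$$\|X-[X]\|_{L^2}\le\epsilon,\qquad|[s]-[t]|\le|s-t|+\epsilon .$$

Apply Lemma 6 at $\alpha+\epsilon$, with the labels $[\hat x_i]$, the level sets of $[\cdot]$, and a small $\delta$. For every $v<v_*(\alpha+\epsilon)$, the resulting scalar rule shows that

$$\sqrt{\mathsf M(v)}\le\sqrt{\alpha v_*+\epsilon}+3\epsilon .$$

Let $v\uparrow v_*(\alpha+\epsilon)$ and then $\epsilon\downarrow0$. This gives $\mathsf M(v_*)\le\alpha v_*$, so $F(v_*)=\alpha$.

Finally, as $\alpha'\downarrow\alpha$, the numbers $v_*(\alpha')$ approach $v_*$ strictly from below, and $F(v_*(\alpha'))=\alpha'>\alpha$. ∎

### 3.3 Gaussian nonzero entries

Let now $X\sim(1-\beta)\delta_0+\beta N(0,1)$, and put $\alpha_{\rm amp}=\sup_vF(v)$.

**Lemma 7.** *We have $\alpha_{\rm amp}>\beta$. For $\beta<\alpha<\alpha_{\rm amp}$, the set $\{F>\alpha\}$ is a bounded open interval, and $F<\alpha$ beyond its right endpoint $v_a$.*

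*Proof.* Put $e^b=1+1/v$. Decompose the conditional variance according to whether $X=0$, and write the magnitude of the observation as $\sqrt v\,e^r$. This gives

$$F=\beta(1-e^{-b})+(1-e^{-b})^2\,\Gamma(b),$$

where

$$\Gamma(b)=\sqrt{\frac2\pi}\int_{\mathbb R}\frac{e^{3r}\,dr}{\frac1{1-\beta}\exp\big(\frac12e^{2r}\big)+\frac1\beta\exp\big(\frac b2+\frac12e^{2r-b}\big)} .$$

The range $0\le r\le1$ shows that $\Gamma(b)\ge c_\beta e^{-b/2}$. So $F>\beta$ for large $b$.

The denominator is a sum of log-convex functions of $(r,b)$, so the integrand is log-concave. Marginals of log-concave functions are log-concave [24], so $\Gamma$ is log-concave. Now $F-\alpha$ has the sign of

$$\log\frac{(1-e^{-b})^2\,\Gamma(b)}{\alpha-\beta+\beta e^{-b}},$$

which is concave in $b$ because $\alpha>\beta$. Together with $F(v)\le\beta/v$, this proves the lemma. ∎

The number $v_a$ is the effective noise level at which Bayes-optimal AMP stalls [8, 9]. For $v>0$, let $\eta(v)$ solve

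$$\sqrt{1+v}\,\operatorname{erfinv}(1-\eta)=\sqrt v\,\operatorname{erfinv}\frac{1-2\beta+\eta\beta}{1-\beta}. \tag{9}$$

**Theorem 7** (Sharp feedback thresholds). *Let $\beta<\alpha<\alpha_{\rm amp}$. Consider polynomial algorithms that compute a set $\kappa$ from $\alpha n$ rows, subject to one of the following requirements, where $\eta,r_0,r_1>0$ are constants:*

$$\text{(a)}\qquad\mathbb E|\kappa|\le\beta n,\qquad\mathbb E|\kappa\cap S|\ge\eta\beta n;$$

$$\text{(b)}\qquad\mathbb E|\kappa\setminus S|\le n^{1-r_0},\qquad\mathbb E|\kappa\cap S|\ge n^{1-r_1}.$$

1. *Suppose an algorithm meets (a) with $\eta>\eta(v_a)$, or meets (b) with $r_0/r_1>1+1/v_a$. Then exact recovery is polynomial above $\alpha$.*
2. *Some algorithm meets (a) whenever $\eta<\eta(v_a)$. Some algorithm meets (b) whenever $r_0/r_1<1+1/v_a$.*

*Proof.* Consider first the scalar channel $Y=X+\sqrt vZ$. By the Neyman–Pearson lemma, the optimal selection rules are $|Y|>t$. They select a zero entry and a nonzero entry with respective probabilities

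$$\operatorname{erfc}\frac t{\sqrt{2v}}\qquad\text{and}\qquad\operatorname{erfc}\frac t{\sqrt{2(1+v)}} .$$

If the overall selection probability is $\beta$, the second number is $\eta(v)$. If the first number is $n^{-r_0+o(1)}$, the second is $n^{-r_0v/(1+v)+o(1)}$.

For part 1, Theorem 6 and Lemma 7 show that $v_*\in\{0,v_a\}$. Suppose $v_*=v_a$. Apply Lemma 6 with the labels $1_{i\in\kappa}$ and the partition $(-\infty,0),\{0\},(0,\infty)$. Take $v<v_a$ close to $v_a$, take $\delta$ small, and in case (b) take $C>r_0$. The resulting scalar rule violates the bounds just computed. So $v_*=0$, and Theorem 6 gives exact recovery.

For part 2, take $v>v_a$ close to $v_a$. By Lemma 7 and the bound $F(v')\le\beta/v'$, we have $\sup_{v'\ge v}F(v')<\alpha$. By Theorem 6, $v>v_*(\alpha')$ for some $\alpha'\in(\beta,\alpha)$. Lemma 5 therefore applies with $\alpha n$ rows. In case (a), threshold $|Y_i|$ slightly above the level that gives selection probability $\beta$. In case (b), take $C>\max(r_0,r_1)$ and threshold at $\sqrt{2vr'\log n}$, with $r'$ slightly above $r_0$. ∎

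**Remark.** The reductions call the given algorithm only at the dimension $n$ of their own input. So this section remains valid with $n$ restricted to any infinite set. In particular, if no infinite set of dimensions admits polynomial exact recovery above $\alpha$, then the requirements in part 1 fail for all large $n$.

Less formally, the theorem can be read as follows.

**Fundamental characterization of the required feedback:**

$$\boxed{\ v_a=\max\{v:\ \mathsf M(v)=\alpha v\},\qquad\eta_a=\eta(v_a),\qquad\gamma_a=\frac1{1+v_a}\ }$$

Each of the following yields exact recovery in polynomial time:

1. a set of $\beta n$ locations that contains a fraction $\eta>\eta_a$ of the support on average;
2. $n^\gamma$ correct locations with $\gamma>\gamma_a$, with at most one wrong location on average;
3. a single location that is wrong with probability at most $n^{-r}$, where $r>1/v_a$.

The constants $\eta_a$ and $\gamma_a$ cannot be lowered unless exact recovery is polynomial above $\alpha$ with no feedback at all.

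## 4 Discussion

The proposal of [1] was to replace the recovery problem by a feedback problem that might be easier. Our results show that the replacement is valid in spite of the bias, and that far less feedback is needed than the curves of [1] suggest. There, $o(n)$ known locations do not move the threshold, and the required hidden fraction tends to $1$ as $\alpha\downarrow\beta$. Here one reliable location suffices, and $\eta_a$ stays bounded away from $1$ as $\alpha\downarrow\beta$. The difference arises because an algorithm can be run again on modified inputs, whereas a set supplied once cannot.

The same results show that useful feedback is no easier to produce than the solution. Suppose only that exact recovery with Gaussian nonzero entries is intractable at some rate $\alpha'<\alpha_{\rm amp}$. Then at every rate $\alpha\in(\beta,\alpha')$ we have $v_*=v_a$. The scalar channel of AMP then limits all polynomial algorithms, in squared error, in support overlap and in the exponents of rare errors. No separate conjecture about the optimality of AMP is needed.

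The results have limits. They are reductions, and they do not decide where Question 1 has a positive answer. The signal is fixed before the matrix is drawn. The decoders use $\epsilon n$ extra rows, and their failure probability is an arbitrary inverse polynomial, whereas Question 1 asks for an exponentially small one. Their running times have large degree, so they are not intended as practical methods.

## 5 Conclusion

We studied support feedback produced by arbitrary polynomial algorithms. For error-free feedback and arbitrary signals, we removed the bias obstacle raised in [1] and reduced recovery to finding one location. For feedback with errors and Gaussian nonzero entries, we found the exact point at which feedback stops being freely available and becomes as hard as complete recovery.

Two questions remain open. One is the sharp threshold for hidden feedback when the magnitudes are arbitrary. The other is whether the reductions extend to matrices without rotational invariance, which both Theorem 3 and Lemma 6 use.
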